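\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{On Rank Collapse in the Trajectories of Stochastic Gradient Descent:\\ A Sharp Threshold for Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The noise of stochastic gradient descent (SGD) is often expected to help a network leave low-rank saddle points. We prove that in linear networks of depth $H\ge3$ it can do the opposite, at arbitrarily small step sizes and without weight decay. Let $\eta$ be the step size and $\alpha$ the scale of a small random initialization. On standard regression problems with whitened inputs, if $\alpha^{H-2}\ll\eta$, then with high probability the product of the weight matrices stays numerically of rank at most one for $e^{c/\eta}$ steps. Its second singular value remains $O(\alpha^H)$, and decays exponentially once the first direction has been learned. If $\alpha^{H-2}\gg\eta$, the second singular value reaches order one in $O(1/(\eta\alpha^{H-2}))$ steps. The same threshold holds for noise added to the inputs or to the outputs. As a consequence, on an open set of initial directions, full-batch gradient descent reaches the optimal loss in polynomial time while SGD needs exponential time.
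\end{abstract}

\section{Introduction}
Deep linear networks have no suboptimal local minima \cite{kawaguchi}. Their low-rank saddle points are therefore the main obstacle to training. From a small initialization, gradient flow is expected to visit these saddles in order of increasing rank \cite{jacot,liluo}. Isotropic perturbations are known to speed up the escape from strict saddles, sometimes exponentially \cite{jin,du}.

Sankar, Srinivasan and Balasubramanian \cite{sankar} proposed that the usual sources of noise all act through one mechanism. In their account minibatch sampling, input noise and output noise behave like isotropic perturbations: they raise the rank of the product of the weight matrices, and so lead to a global optimum. More recently, Corlouer et al.\ \cite{corlouer} concluded that SGD noise leaves the saddle-to-saddle picture essentially intact. They used a diffusion model in which the weights are assumed to stay balanced and aligned.

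Other results show that noise can favor low rank. Wang and Jacot \cite{wang} proved that SGD makes one-way jumps to lower rank under weight decay, which turns low-rank points into local minima. Ziyin et al.\ \cite{ziyinmax} and Chen et al.\ \cite{chen} showed that a saddle or an invariant set becomes locally attractive when the noise is strong relative to the curvature. For two layers, Varre et al.\ \cite{varre} proved the decay of a determinant in a diffusion model, and St\'ephanovitch and Stromme \cite{stromme} proved that label noise selects a low-rank global minimizer. These works do not decide whether unregularized SGD, with a small step size and a random initialization, gets past the saddles of a deep network.

We answer this question at the first nonzero saddle, for the discrete algorithm and with no assumption on its trajectory. The answer depends on the ratio $\alpha^{H-2}/\eta$. When this ratio is small, each of the three kinds of noise above stops training at rank one.

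Sec.~\ref{s2} sets out the model and the contributions, and Sec.~\ref{s3} states the main theorems. Secs.~\ref{s4} and \ref{s5} treat the dynamics at the saddle and near the origin. Sec.~\ref{s6} compares SGD with gradient descent, and Sec.~\ref{s7} concludes. Proofs not given in the text are in the Appendix.

\section{Preliminaries and Contributions}\label{s2}
\paragraph{Preliminaries:}
Fix $H\ge3$ and widths $d_0,\dots,d_H\ge2$. A network is a tuple $\theta=(W_1,\dots,W_H)$ with $W_i\in\mathbb R^{d_i\times d_{i-1}}$, and its product is $\R=W_H\cdots W_1$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\sigma_j$ for singular values. On a batch $(X,Y)$ of $m$ columns, the squared loss $\frac1{2m}|\R X-Y|^2$ equals, up to a constant,
\[
L_\xi(\theta)=\ell_\xi(\R)=\tfrac12\tr(\R S\R^\top)-\langle T,\R\rangle,\qquad \xi=(S,T)=\tfrac1m(XX^\top,YX^\top).
\]
This is linear in $\xi$, and $\nabla\ell_\xi(\R)=G_\xi(\R):=\R S-T$. We study
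\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\eta\nabla L_{\xi_t}(\theta_t),\qquad \theta_0=\alpha\bar\theta,
\end{equation}
where the $\xi_t$ are i.i.d.\ and $|\xi|$ has a finite exponential moment. Put $\Sigma=\E S$ and $\Gamma=\E T$. Dropping the subscript $\xi$ denotes the mean, as in $L=\E L_\xi$. Positive constants $c,C$ may depend on the architecture and the law of $\xi$, but never on $\alpha$ or $\eta$.

\begin{property}[Aligned law]\label{aligned}
In suitable orthonormal bases of the input and output spaces:
\begin{enumerate}
\item[(i)] $\Sigma=\diag(\lambda_j)\succ0$, and $\Gamma$ is rectangular diagonal with entries $\gamma_j\ge0$. For $1<j\le\min(d_0,d_H)$ we have $\gamma_1>\gamma_j$ and $\gamma_1^2/\lambda_1>\gamma_j^2/\lambda_j$.
\item[(ii)] At the best rank-one fit $\R_*=(\gamma_1/\lambda_1)e_1e_1^\top$, the entries in the first row and column of $G_\xi(\R_*)$ have positive variance. They are pairwise uncorrelated, except possibly for the pairs $(1,j),(j,1)$.
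\end{enumerate}
\end{property}

A law is \emph{nearly aligned} if the first two moments of $\xi$ lie in a sufficiently small neighborhood of those of an aligned law. The neighborhood depends only on that law and on the architecture. These conditions concern the data, not the weights.

\begin{lemma}\label{examples}
Suppose that $\sigma_1(\Gamma)>\sigma_2(\Gamma)$. The following laws are aligned. In each case the added noise is fresh at every step and has i.i.d.\ centered Gaussian entries of any fixed positive variance.
\begin{enumerate}
\item[(a)] \emph{Minibatch SGD} with any batch size, on fresh samples $x\sim\mathcal N(0,I)$, $y=Ax+\text{noise}$.
\item[(b)] \emph{Output noise:} full batches with $XX^\top=mI$, any $Y$, and noise added to $Y$.
\item[(c)] \emph{Input noise:} full batches with $XX^\top=mI$, $Y=AX$, $A$ of full row rank, and noise added to $X$.
\end{enumerate}
Drawing minibatches with replacement from a fixed sample of model (a) gives a nearly aligned law, with probability tending to one as the sample grows.
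\end{lemma}

\paragraph{Key Contributions:}
We show that (i) when $\alpha^{H-2}\ll\eta$, iteration \eqref{sgd} learns at most one direction in exponential time, from almost every $\bar\theta$; (ii) when $\alpha^{H-2}\gg\eta$, it develops a second direction quickly, again from almost every $\bar\theta$; and (iii) noise can therefore make training exponentially slower than gradient descent.

\section{Noise via Minibatches, Inputs and Outputs}\label{s3}
\begin{theorem}[Collapse]\label{collapse}
Let the law of $\xi$ be nearly aligned. There is $c>0$ such that, for almost every $\bar\theta$ and every $\delta>0$, there is $K$ with the following property. If
\[
\eta\le1/K\qquad\text{and}\qquad\alpha^{H-2}\le\eta/K,
\]
then with probability at least $1-\delta$,
\[
\sigma_2(\R_t)\le K\alpha^H\exp\big(-c\eta^2(t-t_0)_+\big)\quad\text{for all }t\le e^{c/\eta},\qquad\text{where } t_0=\frac{K}{\eta\alpha^{H-2}}.
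\]
\end{theorem}

\begin{theorem}[Escape]\label{escape}
Let the law of $\xi$ be aligned, with $\gamma_2>0$. For almost every $\bar\theta$ there is $c_{\bar\theta}>0$ such that, for every $\delta>0$, there is $K$ with the following property. If
\[
\alpha\le1/K\qquad\text{and}\qquad\alpha^{H-2}\ge K\eta,
\]
then with probability at least $1-\delta$ we have $\sigma_2(\R_t)\ge c_{\bar\theta}$ for some $t\le K/(\eta\alpha^{H-2})$.
\end{theorem}

If $\bar\theta$ is drawn from a density, such as a Gaussian, the dependence of the constants on $\bar\theta$ can be absorbed into $\delta$. The proof of Theorem~\ref{collapse} also keeps the iterates bounded. Hence, for an aligned law, the loss stays at least $\gamma_2^2/(2\lambda_2)-O(\alpha^H)$ above its minimum throughout the $e^{c/\eta}$ steps. This happens whether or not $\R_t$ has full algebraic rank.

\paragraph{Proof Sketch:}
The network leaves the origin along a rank-one direction, and all its other weights remain $O(\alpha)$. At the rank-one saddle, unused weights of size $\rho$ feel a negative curvature of order $\rho^{H-2}$. This makes them grow at rate $\eta\rho^{H-2}$ per step. Meanwhile, the gradient noise that passes through the learned direction shrinks the unused weights of the first and last layers at rate $\eta^2$ per step. Comparing the two rates gives the threshold. The shrinkage is caused by the off-diagonal entries of the noise, which a model with aligned weights omits.

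To make this precise we need coordinates. A \emph{rotation} is an orthogonal change of basis in the hidden layers. It preserves $\R$ and commutes with \eqref{sgd}. Call the first neuron of each hidden layer \emph{active}, and write
\[
W_1=\begin{pmatrix}a^\top\\ p_1\end{pmatrix},\qquad
W_i=\begin{pmatrix}k_i&q_{i-1}^\top\\ p_i&Z_i\end{pmatrix}\quad(1<i<H),\qquad
W_H=\begin{pmatrix}b&q_{H-1}^\top\end{pmatrix}.
\]
The active weights are $x=(a,k_2,\dots,k_{H-1},b)$. Those that meet hidden layer $i$ form a vector $w_i$: thus $w_1=(a,k_2)$, $w_{H-1}=(k_{H-1},b)$, and otherwise $w_i=(k_i,k_{i+1})$. Each row of $(p_i,q_i)$ is the analogous vector for an inactive neuron.

A network is \emph{split} if $p=q=0$ after a rotation, and \emph{thin} if also $Z=0$. When $p=q=0$, the gradient of any function of $\R$ has only $x$-components. Every gradient step therefore preserves both classes, and leaves $Z$ unchanged on split networks. Isotropic perturbations do not have this property.

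\begin{lemma}[Normal form]\label{normal}
Every network near a thin network with $\R\ne0$ can be rotated so that $k_i>0$, $q_1=\dots=q_{H-2}=0$ and $p_{H-1}=0$. In this form put
\[
\zeta=(p_1,\dots,p_{H-2},q_{H-1}),\qquad \nu=(\zeta,Z),\qquad\rho=|\nu|.
\]
The form is unique up to rotations of the inactive neurons and a simultaneous sign change of the active ones. Locally, $(x,\nu)$ and the active directions are smooth coordinates. To first order at a thin network, each row of the $i$-th block $\zeta_i$ represents the corresponding row of $(p_i,q_i)$ modulo $w_i$. Moreover,
\begin{equation}\label{sigma2}
\sigma_1(\R)\,\sigma_2(\R)\le|\theta|^H\,|\zeta|^2\rho^{H-2}.
\end{equation}
\end{lemma}

\section{Noise at the Rank-One Saddle}\label{s4}
Throughout this section the law is nearly aligned. We first remove from the loss the term that makes the critical point a saddle.

Let $r(\theta)\in\mathbb R^{d_0+d_H-1}$ list the first row and column of $\R$. For $\R_{11}\neq0$, let $\pi(r)$ be the rank-one matrix with that row and column. Put
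\[
\tilde\ell_\xi=\ell_\xi\circ\pi,\qquad \tilde L_\xi=\tilde\ell_\xi\circ r,\qquad E_\xi=L_\xi-\tilde L_\xi .
\]
For an aligned law, $\tilde\ell$ has a critical point $r_*$ with $\pi(r_*)=\R_*$. Its Hessian $\mathsf A$ there is block diagonal. The block at $(1,1)$ is $\lambda_1$, and the block at $(1,j),(j,1)$ is
\[
\begin{pmatrix}\lambda_j&-\gamma_j\lambda_1/\gamma_1\\-\gamma_j\lambda_1/\gamma_1&\lambda_1\end{pmatrix},
\]
or one diagonal entry of it if only one of the two positions exists. Thus $\mathsf A\succ0$. For a nearly aligned law this nondegenerate minimum persists, and we keep the notation $r_*,\R_*,\mathsf A$.

Let $X_I=\nabla r_I$, and let $\mathsf K$ be the Gram matrix of these vector fields. At thin networks with $r=r_*$ they are independent. So, near such networks, $\M=\{r=r_*\}$ is a nondegenerate manifold of minima of $\tilde L$. Let $\Phi(\theta)\in\M$ be the limit of the gradient flow of $\tilde L$ from $\theta$. Following the iterates through such a limit map is the method of Katzenberger \cite{katz} and of Li, Wang and Arora \cite{liwang}. Their limit theorems cover $O(\eta^{-2})$ steps near minimizers. To reach exponential times at a saddle, we use one-step estimates whose errors vanish with $\zeta$.

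\begin{lemma}[Drift caused by noise]\label{drift}
Let $\mathsf C$ be the covariance of $\nabla\tilde\ell_\xi(r_*)$. Let $\mathsf P$ be the unique solution of $\mathsf{PKA}+\mathsf{AKP}=\mathsf C$, and put $\mathsf N=\mathsf{PKA}$. Let $\Pi$ be the orthogonal projection onto $\ker Dr$. For every smooth $\psi$ we have, on $\M$,
\[
\tfrac12\,\E\,D^2(\psi\circ\Phi)[\nabla\tilde L_\xi,\nabla\tilde L_\xi]=D\psi\,F,\qquad\text{where } F=-\Pi\sum_{I,J}\mathsf N_{IJ}\,DX_J\,X_I .
\]
\end{lemma}

We next describe how $F$ moves the layer norms $n_i=|W_i|^2$. On thin networks in $\M$ we have $\prod_i n_i=|\R_*|^2$ and $\E|\nabla_{W_i}L_\xi|^2=\beta_i/n_i$, with constants $\beta_i>0$. Under the product constraint, the differences $(n_{i+1}-n_i)_{i<H}\in\mathbb R^{H-1}$ determine the $n_i$ smoothly. Hence
\[
U=\sum_i\beta_i/n_i
\]
is a smooth proper function of these differences. We extend $U$ to all networks as the same function of their differences. Part (a) below is an instance of the noise equilibrium of Ziyin et al.\ \cite{ziyineq}.

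Fix $U_0>\min U$, and work in a small neighborhood of the compact set of thin networks in $\M$ with $U\le U_0+3$. Inside it, define the \emph{tube}
\[
\mathcal T_\eps=\{U\le U_0+2,\ |r-r_*|\le\eps,\ \rho\le\eps\}.
\]

\begin{lemma}[The drift is contracting]\label{contract}
(a) On thin networks in $\M$ we have $DU\,F\le0$. Up to rotation, equality holds only at the minimizer $x^*$ of $U$, and $F(x^*)=0$.

(b) For small $\eps$ there is a smooth rotation-invariant function $\psi$ with $c|\zeta|^2\le\psi\le C|\zeta|^2$ and $D\psi\,F\le-c\psi$ on $\M\cap\mathcal T_\eps$.
\end{lemma}

\begin{lemma}[Confinement]\label{confine}
For every small $\eps$ there are $\eps'\in(0,\eps/2)$ and $c>0$ with the following property. Start in $\mathcal T_{\eps'}$ with $U\le U_0$. With probability $1-O(e^{-c/\eta})$, the iterates stay in $\mathcal T_\eps$ up to and including the earlier of time $e^{c/\eta}$ and the first time that $\rho>\eps'$.
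\end{lemma}

\begin{lemma}[The saddle is a trap]\label{trap}
There are $\eps,\eps',c,C>0$ such that the following holds for small $\eta$. Start in $\mathcal T_{\eps'}$ with $U\le U_0$ and $\rho\le\rho_0$. Let $K\ge1$ satisfy $(K\rho_0)^{H-2}\le c\eta$. With probability at least $1-C/K-Ce^{-c/\eta}$, for all $t\le e^{c/\eta}$,
\[
\theta_t\in\mathcal T_\eps,\qquad\rho(\theta_t)\le K\rho_0,\qquad|\zeta(\theta_t)|^2\le K\rho_0^2\,e^{-c\eta^2t}.
\]
\end{lemma}

\section{Noise near the Origin}\label{s5}
Near zero the mean dynamics is approximately $\dot\theta=\nabla f(\theta)$, where $f=\langle\Gamma,\R\rangle$. The approach to early training through this homogeneous flow comes from \cite{liluo,jacot,kumar}. We need a statement for almost every initial point.

\begin{lemma}\label{origin}
(a) If $\Gamma\ne0$, then $f$ becomes positive along almost every trajectory of $\dot\theta=\nabla f$.

(b) Suppose that $\sigma_1(\Gamma)$ is simple, with left and right singular vectors $u,v$. The set $\mathcal S$ of maximizers of $f$ on the unit sphere consists of the rotations of the thin network $x=H^{-1/2}(v,1,\dots,1,u)$. The spherical Hessian is negative definite normal to $\mathcal S$. Along almost every trajectory, $\theta/|\theta|$ converges to $\mathcal S$.
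\end{lemma}

\begin{lemma}[Arrival]\label{arrival}
Let the law be nearly aligned. There is $U_0$ such that, for almost every $\bar\theta$ and all $\delta,\eps'>0$, there is $K_1$ with the following property. For all sufficiently small $\alpha$ and $\eta$, there is a stopping time $t_1$ such that, with probability at least $1-\delta$,
\[
t_1\le\frac{K_1}{\eta\alpha^{H-2}},\qquad \theta_{t_1}\in\mathcal T_{\eps'}\cap\{U\le U_0\},\qquad\rho(\theta_{t_1})\le K_1\alpha,\qquad\max_{t\le t_1}\sigma_2(\R_t)\le K_1\alpha^H .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{collapse}]
Take $U_0$ from Lemma~\ref{arrival} and then $\eps'$ from Lemma~\ref{trap}. Apply Lemma~\ref{arrival} with failure probability $\delta/2$. At time $t_1$ apply Lemma~\ref{trap} with $\rho_0=K_1\alpha$ and a constant $K_2\ge4C/\delta$. Its hypothesis $(K_2K_1\alpha)^{H-2}\le c\eta$ holds when the $K$ of the theorem is large. In the tube, $|\theta|$ and $1/\sigma_1(\R)$ are bounded, so \eqref{sigma2} gives the claim.
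\end{proof}

\section{Extensions}\label{s6}
\paragraph{Separation from Gradient Descent:}
The next lemma is a discrete form of the known principle that imbalance between layers gives a convergence rate \cite{min}. We include it to show that the failure in Theorem~\ref{collapse} is due to the noise.

\begin{lemma}\label{gd}
Let all widths be equal and $\Sigma\succ0$. Suppose that $\bar\theta$ lies in the open cone where $W_{i+1}^\top W_{i+1}\succ W_iW_i^\top$ for all $i<H$. There is $c>0$, depending on $\bar\theta$, such that for $\alpha\le1$ and $\eta\le c\alpha^2$, gradient descent on $L$ satisfies
\[
L(\theta_t)-\min L\le(1-c\eta\alpha^{2H-2})^t\,(L(\theta_0)-\min L).
\]
\end{lemma}

\begin{corollary}
Let $H\ge5$, let the widths be equal, and let the law be aligned with $\gamma_2>0$. Take almost any $\bar\theta$ in the cone above, put $\alpha=\eta^{2/5}$, and let $\eta\to0$. Gradient descent reaches excess loss $\eps$ in $O(\eta^{-(4H+1)/5}\log(1/\eps))$ steps. From the same point and with the same step size, iteration \eqref{sgd} has excess loss at least $\gamma_2^2/(4\lambda_2)$ for $e^{c/\eta}$ steps, with probability tending to one.
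\end{corollary}
\begin{proof}
We have $\alpha^{H-2}\ll\eta\ll\alpha^2$, so Theorem~\ref{collapse} and Lemma~\ref{gd} both apply.
\end{proof}

For $H=3,4$, a polynomial versus exponential separation follows by taking $\alpha=\eta^2$ and running gradient descent with step size $\eta^5$.

\section{Conclusions}\label{s7}
Minibatch, input and output noise do not act like isotropic perturbations in deep linear networks. They preserve the split networks and attract the iterates to them. At the rank-one saddle this attraction beats the gradient when $\alpha^{H-2}\ll\eta$, and loses when $\alpha^{H-2}\gg\eta$. Our constants are not explicit in the depth or the widths. We have not treated data far from Property~\ref{aligned}, saddles of higher rank, or dropout in the hidden layers.

\appendix
\section{Appendix}
\paragraph{Standard Facts and Conventions:}
We use three known results.
\begin{enumerate}
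\item[(F1)] Suppose that a smooth vector field has a manifold of zeros, and that all normal eigenvalues of its linearization there have negative real part. Then nearby trajectories converge, and the limit map is a smooth retraction of an open basin onto the manifold \cite{falconer,fenichel}. For a gradient field, its derivative on the manifold is the orthogonal projection onto the tangent space \cite{liwang}.
\item[(F2)] Bounded trajectories of an analytic gradient flow converge (\L ojasiewicz's theorem). On a Riemannian manifold, the initial points attracted to linearly unstable critical points of a smooth gradient flow form a null set. See \cite{bah} for both statements.
\item[(F3)] An Euler scheme for a smooth vector field, with martingale noise of locally bounded variance, converges in probability to the flow as the step tends to zero. The convergence is uniform on compact intervals of existence \cite{kushner}.
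\end{enumerate}

We write $\Delta$ for a one-step increment and $\E_t$ for conditional expectation. The \emph{effective step} $h$ equals $\eta$, except in Stage 2 of Lemma~\ref{arrival}, where it is smaller. We replace $\xi_t$ by $0$ whenever $h|\xi_t|>\eps_0$. The constant $\eps_0$ is chosen small enough that a step cannot leave the domains of our smooth functions or double $\rho$. A replacement has conditional probability $O(e^{-c/h})$, and the rule changes the first two moments of $\xi$ by $O(h^2)$. The probability of any replacement during $e^{c'/\eta}$ steps with $h=\eta$ is exponentially small if $c'$ is small. In Stage 2 it is $O(\E\sum h^2)=O(\eta)$, by \eqref{sums} below. So it suffices to analyze the modified iteration.

\paragraph{Proof of Lemma~\ref{examples}:}
In each case $\Sigma$ is a multiple of the identity, so (i) holds in the singular bases of $\Gamma$. In (a), with label noise $e$, one sample gives $G_{1j}=-e_1x_j$ and, for $j>1$, $G_{j1}=-((Ax)_j+e_j)x_1$. These are uncorrelated and nonconstant, and batching only rescales their covariance. In (b), with noise matrix $\Xi$, the random part of $G$ is $-\Xi X^\top/m$, which has i.i.d.\ Gaussian entries.

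In (c), let $x_j$ and $\Xi_j$ be the rows of $X$ and of the noise, and put $\tilde x_j=x_j+\Xi_j$. Then
\[
mG_{1j}=\langle(\R_*)_{11}\tilde x_1-\gamma_1x_1,\tilde x_j\rangle,\qquad mG_{j1}=-\gamma_j\langle x_j,\tilde x_1\rangle\quad(j>1).
\]
These are nonconstant. For $j>1$, reflect every noise row in the hyperplane $x_j^\perp$ and then negate $\Xi_j$. This preserves the law, negates $G_{1j}$ and $G_{j1}$, and fixes the other listed entries, which proves (ii). The last assertion of the lemma is the law of large numbers. \qed

\paragraph{Proof of Lemma~\ref{normal}:}
Let $u_i$ be the active unit vector in layer $i$. The conditions $q_{H-2}=0$ and $p_{H-1}=0$ say that $u_{H-2},u_{H-1}$ are singular vectors of $W_{H-1}$. We take the top pair, which is simple near a thin network. The remaining conditions say that $u_{i-1}=W_i^\top u_i/|W_i^\top u_i|$ for $i=H-2,\dots,2$. This gives existence, uniqueness and smoothness.

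At a thin network, an infinitesimal rotation of layer $i$ only adds multiples of $w_i$ to the rows of $(p_i,q_i)$. This gives the first-order description. Finally, $\sigma_2(W_1),\sigma_2(W_H)\le|\zeta|$ and $\sigma_2(W_i)\le\rho$. Since $\sigma_1\sigma_2$ is submultiplicative, \eqref{sigma2} follows. \qed

\medskip
When we follow $\nu$ as a vector, we restore the normal form after each step by the smallest rotations taking each $u_i$ to $e_1$. The resulting update is smooth in $(\theta,\eta\xi)$, is the identity at $\xi=0$, and preserves $\{\nu=0\}$.

\paragraph{Proof of Lemma~\ref{drift}:}
The matrix $\mathsf{KA}$ has positive eigenvalues, so $\mathsf P$ exists, is unique, and is symmetric. Put $\Psi=\psi\circ\Phi$. Since $\Psi$ is constant along the flow of $\tilde L$,
\[
\sum_J\partial_J\tilde\ell(r)\,X_J\Psi=0.
\]
Both factors of each term vanish on $\M$, the second by (F1). Expand this identity to second order from a point of $\M$ in the direction $\sum_Iz_IX_I$. This gives $\sum_{I,J}(zz^\top\mathsf{KA})_{IJ}X_IX_J\Psi=0$ for all $z$. By linearity we may replace $zz^\top$ by $\mathsf P$, so $\sum\mathsf N_{IJ}X_IX_J\Psi=0$.

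Now $X_IX_J\Psi=D^2\Psi[X_I,X_J]+D\Psi\,DX_JX_I$ and $\mathsf N+\mathsf N^\top=\mathsf C$. Therefore
\[
\tfrac12\sum\mathsf C_{IJ}D^2\Psi[X_I,X_J]=-D\Psi\sum\mathsf N_{IJ}DX_JX_I .
\]
The left side is the expectation in the lemma, and $D\Psi=D\psi\,\Pi$ on $\M$. \qed

\paragraph{Proof of Lemma~\ref{contract}:}
(a) For the gradient $g=(g_i)$ of any function of $\R$, the number $\langle W_i,g_i\rangle$ does not depend on $i$. So the differences $n_{i+1}-n_i$ are conserved by gradient flow, and a gradient step gives exactly
\begin{equation}\label{charge}
\Delta(n_{i+1}-n_i)=\eta^2(|g_{i+1}|^2-|g_i|^2).
\end{equation}
The fields $X_I$ are tangent to the linear spaces $\{p=q=0\}$ and $\{p=q=Z=0\}$, hence so is $F$. On the latter space $\nabla\tilde L_\xi=\nabla L_\xi$. By Lemma~\ref{drift} and \eqref{charge}, $F$ moves thin networks by $\dot n_i=\beta_i/n_i-\mu$, where $\mu$ is determined by $\sum\dot n_i/n_i=0$. Hence
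\[
\dot U=-\sum_i(\dot n_i+\mu)\dot n_i/n_i=-\sum_i\dot n_i^2/n_i .
\]
This vanishes only when the $n_i$ are proportional to the $\beta_i$. The $n_i$ determine $x$ up to signs, so $F=0$ there.

(b) We linearize $F$ at $x^*$. Fix a hidden layer $i$. On thin networks, $r_I$ is bilinear in the incoming and outgoing parts of $w_i$. Thus
\[
r_I=\tfrac12w_i^\top M_I(x)w_i,\qquad M_I=\begin{pmatrix}0&m_I\\ m_I^\top&0\end{pmatrix},
\]
where $m_I$ does not involve $w_i$. Expand $r_I$ in $(p,q,Z)$. There is no linear term. The quadratic terms come from paths through exactly one inactive neuron, and a row $w$ of $(p_i,q_i)$ contributes $\frac12w^\top M_I(x)w$.

So, to first order, $X_I$ moves the inactive rows and the active vector $w_i$ by the same matrix $M_I$. Consequently $DX_JX_I$ moves both by $M_JM_I+DM_J[X_I]$. The projection $\Pi$ only adds a combination of the $X_I$. It follows that $F$ moves both by a matrix of the form
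\[
B_i=-\sum_{I,J}\mathsf N_{IJ}M_JM_I+\begin{pmatrix}0&m\\ m^\top&0\end{pmatrix}.
\]
At $x^*$ we have $B_iw_i=0$, by (a). By Lemma~\ref{normal}, the rows of $\zeta_i$ evolve to first order by the map that $B_i$ induces on the quotient by $w_i$.

Suppose first that the law is aligned. Then $a$ and $b$ are multiples of $e_1$, so $\mathsf K$ is diagonal. The matrices $\mathsf A$ and $\mathsf C$ are block diagonal for the blocks $\{(1,1)\}$ and $\{(1,j),(j,1)\}$. Hence so is $\mathsf N$, and $\mathsf N_{II}=\mathsf C_{II}/2>0$. The nonzero $m_I$ are as follows.
\begin{itemize}
\item For $i=1$, they are $m_{(1,j)}\parallel e_j$, for $1\le j\le d_0$.
\item For $i=H-1$, they are $m_{(j,1)}\parallel e_j^\top$, for $1\le j\le d_H$.
\item For any other $i$, only the scalar $m_{(1,1)}$ is nonzero.
\end{itemize}
In every case these indices lie in distinct blocks. So $\sum\mathsf N_{IJ}M_JM_I=\sum\mathsf N_{II}M_I^2$ is diagonal and positive definite. Thus $B_i$ is symmetric and has a negative definite principal submatrix of codimension one. By interlacing, all its eigenvalues except the largest are negative. The largest is therefore the zero eigenvalue of $w_i$, and the induced map on the quotient has negative spectrum.

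The point $x^*$ and the matrices $B_i$ depend continuously on the first two moments of $\xi$. So for a nearly aligned law the induced spectra still have negative real part. Lyapunov's theorem gives a positive definite form $V_0=\sum_i\tr(\zeta_iP_i\zeta_i^\top)$ that strictly decreases under the linearized dynamics. It is rotation invariant by Lemma~\ref{normal}.

Since $F$ is tangent to $\{\zeta=0\}$, the function $DV_0\,F$ is a quadratic form in $\zeta$ with continuous coefficients. It is at most $-cV_0$ in a neighborhood of the rotations of $x^*$, and at most $CV_0$ elsewhere. By (a), $DU\,F\le C\eps$ throughout $\M\cap\mathcal T_\eps$, and $DU\,F\le-c$ outside that neighborhood when $\eps$ is small. Take $\psi=e^{\kappa U}V_0$, choosing first $\kappa$ large and then $\eps$ small. \qed

\paragraph{A Bound on the Remainder:}
Since $\ell_\xi$ is quadratic,
\begin{equation}\label{rem}
E_\xi=\big\langle G_\xi\big(\tfrac12(\R+\pi(r))\big),\ \R-\pi(r)\big\rangle .
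\end{equation}
Each nonzero entry of $\R-\pi(r)$ is a $2\times2$ minor of $\R$ divided by $\R_{11}$. By the Cauchy--Binet formula, such a minor is a sum of products of $H$ minors, one from each layer. The minors of $W_1$ and $W_H$ are $O(|\zeta|)$, and the others are $O(\rho)$. Differentiation removes at most one factor, so in the tube
\begin{equation}\label{remgrad}
|\nabla E_\xi|\le C|\xi|\,|\zeta|\,\rho^{H-2}.
\end{equation}

\paragraph{Proof of Lemma~\ref{confine}:}
This is a drift argument of the type in \cite{hajek}. Stop the process when it leaves the tube or $\rho>\eps'$. The function $Y_1=\tilde\ell(r)-\tilde\ell(r_*)$ is comparable to $|r-r_*|^2$. By \eqref{remgrad},
\[
\E_t\Delta Y_1\le-c\eta Y_1+C\eta\rho^{H-1}+C\eta^2,\qquad|\Delta Y_1|\le C\eta|\xi|.
\]
Choose $y_1>0$ so that $Y_1\le2y_1$ implies $|r-r_*|\le\eps$. For small $\eps'$ and $\eta$, we start with $Y_1\le y_1$, and the drift is at most $-c\eta$ whenever $Y_1\ge y_1$.

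For $Y_2=U$ and $y_2=U_0$, equation \eqref{charge} gives $|\Delta Y_2|\le C\eta^2|\xi|^2\le C\eta|\xi|$. Lemma~\ref{contract}(a) and continuity give $\E_t\Delta Y_2\le-c\eta^2$ whenever $Y_2\ge y_2$.

Use $e^z\le1+z+z^2e^{|z|}$ and the exponential moment of $|\xi|$. For $j=1,2$ and a small fixed $\kappa>0$,
\[
\E_te^{\kappa\Delta Y_j/\eta}\le1-c\kappa\eta^{j-1}+C\kappa^2\eta^{2(j-1)}\le1\qquad\text{when }Y_j\ge y_j .
\]
When $Y_j<y_j$ this expectation is at most $C$. So $e^{\kappa(Y_j-y_j)/\eta}-Ct$ is a supermartingale. The probability that $Y_j$ exceeds $y_j+l$ by time $t$ is therefore at most $(1+Ct)e^{-\kappa l/\eta}$. Take $l=y_1$ for $j=1$ and $l=2$ for $j=2$. \qed

\paragraph{Proof of Lemma~\ref{trap}:}
The functions $r,\zeta,Z$ extend to a local coordinate system. So a smooth function that vanishes on $\M$, and to second order on $\{\zeta=0\}$, is $O(\eps|\zeta|^2)$ in the tube. The same holds with $\nu$ in place of $\zeta$. The map $\Phi$ fixes $\M$ and preserves $U$, split networks and thin networks. Hence $|\zeta|^2\circ\Phi=(1+O(\eps))|\zeta|^2$, and likewise for $\rho^2$. Put
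\[
V=\psi\circ\Phi,\qquad N=|Z|^2\circ\Phi .
\]
Then $V$ is comparable to $|\zeta|^2$, and $V+N$ is comparable to $\rho^2$.

First consider a step on $\tilde L_\xi$. For $\Psi=V$ or $\Psi=N$, its increment is the smooth function
\[
(\theta,\xi')\longmapsto\Psi(\theta-\nabla\tilde L_{\xi'}(\theta))-\Psi(\theta),\qquad\text{evaluated at }\xi'=\eta\xi .
\]
For $V$, this function vanishes to second order on $\{\zeta=0\}$, for every $\xi'$. So its derivatives in $\xi'$ are $O(|\zeta|^2)$. For $N$, it vanishes on $\{\zeta=0\}$, where neither the step nor $\Phi$ changes $Z$, and it vanishes to second order on $\{\nu=0\}$. So its derivatives in $\xi'$ are $O(|\zeta|\rho)$.

Expand in $\xi'$. Up to the truncation error, the linear term has mean $-\eta D\Psi\,\nabla\tilde L=0$. For $V$, the mean of the quadratic term differs from its value at $\Phi(\theta)$ by $O(\eta^2\eps|\zeta|^2)$, by the first paragraph. That value is at most $-c\eta^2V$, by Lemmas~\ref{drift} and \ref{contract}.

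Passing from $\tilde L_\xi$ to $L_\xi$ moves the endpoint by $O(\eta|\xi||\zeta|\rho^{H-2})$, by \eqref{remgrad}. Between the two endpoints, $|\nabla V|\le C|\zeta|$ and $|\nabla N|\le C\rho$. For the true iteration we obtain
\begin{align*}
\E_t\Delta V&\le\big(-c\eta^2+C\eta^2\eps+C\eta^3+C\eta\rho^{H-2}\big)V,\\
\E_t\Delta N&\le C\big(\eta^2+\eta\rho^{H-2}\big)|\zeta|\rho .
\end{align*}

Fix $\eps$ small and take $\eps'$ from Lemma~\ref{confine}. Let $\tau$ be the first time that the process leaves the tube or $\rho>K\rho_0$. If the constant in $(K\rho_0)^{H-2}\le c\eta$ is small enough, then $e^{c\eta^2t}V(\theta_t)$, stopped at $\tau$, is a supermartingale. The maximal inequality gives the asserted bound on $|\zeta|^2$ up to time $\tau$, with probability at least $1-C/K$.

The supermartingale property also gives $\E[|\zeta(\theta_t)|1_{t<\tau}]\le C\rho_0e^{-c\eta^2t/2}$. Summing the inequality for $N$,
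\[
\E(V+N)(\theta_{t\wedge\tau})\le C\rho_0^2+C\eta^2K\rho_0\sum_{l\ge0}\rho_0e^{-c\eta^2l/2}\le CK\rho_0^2 .
\]
By Markov's inequality, the process stops with $\rho>K\rho_0$ with probability at most $C/K$. Lemma~\ref{confine} bounds the probability of the other exit. \qed

\paragraph{Proof of Lemma~\ref{origin}:}
(a) The function $f$ is linear in each layer, so it is harmonic and its gradient flow preserves volume. Fix a closed ball about the origin. Let $\mathcal B$ be the set of points in it whose forward trajectories keep $f\le0$. Since $\frac{d}{dt}|\theta|^2=2Hf$, the set $\mathcal B$ is compact and forward invariant. By Poincar\'e recurrence, almost every point of $\mathcal B$ is recurrent. A recurrent point of a gradient flow is critical, and the critical set of a nonconstant polynomial is null. So $\mathcal B$ is null.

(b) After a change of time, $\theta/|\theta|$ follows the gradient ascent of $f$ on the sphere. By (a) and (F2), for almost every initial point it converges to a critical point with $f>0$ and negative semidefinite Hessian.

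At such a point $\nabla_{W_i}f=\lambda W_i$, with $\lambda=Hf>0$. The identity $W_{i+1}^\top\nabla_{W_{i+1}}f=(\nabla_{W_i}f)W_i^\top$ gives $W_{i+1}^\top W_{i+1}=W_iW_i^\top$. So there are orthonormal systems $(u^i_j)_{j\le l}$ and numbers $s_j>0$ with $W_i=\sum_{j\le l}s_ju_j^i(u_j^{i-1})^\top$. The equations for $i=1$ and $i=H$ say that $(u_j^H,u_j^0)$ is a singular pair of $\Gamma$ with singular value $\tau_j=\lambda s_j^{2-H}>0$. Also $f=\sum_j\tau_js_j^H$.

If $l\ge2$, replace $(s_1^2,s_2^2)$ by $(s_1^2+t,s_2^2-t)$. This curve stays on the sphere, and $f$ has positive second derivative along it because $H>2$. If $l=1$ and $\tau_1<\sigma:=\sigma_1(\Gamma)$, rotate $(u_1^H,u_1^0)$ towards $(u,v)$ by an angle $t$. This replaces $\tau_1$ by $\tau_1\cos^2t+\sigma\sin^2t$, which also has positive second derivative. Only the points of $\mathcal S$ remain.

For the Hessian, rescale to $x=(v,1,\dots,1,u)$. Let $t_i$ be the radial perturbation of layer $i$, and let $a_\perp\perp v$ and $b_\perp\perp u$ be the other perturbations of $x$. Put $\hat p_i=p_i$ and $\hat q_i=q_i$, except that $\hat p_1=p_1v$ and $\hat q_{H-1}=q_{H-1}u$. The remaining coordinates form the \emph{residual network}
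\begin{equation}\label{resid}
y=\big(p_1(I-vv^\top),\ Z_2,\dots,Z_{H-1},\ (I-uu^\top)q_{H-1}^\top\big).
\end{equation}
On the tangent space $\sum t_i=0$, the quadratic part of $f-\frac\sigma2|\theta|^2$ is
\[
-\sigma\sum_it_i^2+b_\perp^\top\Gamma a_\perp-\frac\sigma2\Big(|a_\perp|^2+|b_\perp|^2+\sum_i|\hat p_i-\hat q_i|^2+|y|^2\Big).
\]
Since $\sigma_2(\Gamma)<\sigma$, this form is nonpositive, and it vanishes exactly on the infinitesimal rotations. \qed

\paragraph{Proof of Lemma~\ref{arrival}:}
Put $s=|\theta|$ and $\varphi=\max_{|\theta'|=1}f(\theta')-f(\theta/s)$. By Lemma~\ref{origin}, if $\varphi_1$ is small, then on $\{\varphi\le3\varphi_1\}$ the function $\varphi$ is comparable both to the squared distance from $\theta/s$ to $\mathcal S$ and to the squared spherical gradient of $f$. Fix such a $\varphi_1$, and then a small $s_0$. Both can be chosen uniformly over laws whose first two moments are near those of the given aligned law.

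\emph{Stage 1: entering a cone.} The process $\theta_t/\alpha$ is a stochastic Euler scheme with step $\eta\alpha^{H-2}$ and mean field $\nabla f+O(\alpha^H)$. By Lemma~\ref{origin} and (F3), with probability $1-o(1)$ it reaches $\varphi=\varphi_{\rm in}\le\varphi_1/2$ after $O(1/(\eta\alpha^{H-2}))$ steps. Until then $s$ is comparable to $\alpha$, so $\sigma_2(\R)=O(\alpha^H)$. The constants in this stage depend on $\bar\theta$.

\emph{Stage 2: growth in the cone.} Stop when $s\ge s_0$ or $\varphi\ge\varphi_1$. All sums below run up to this time. Let $h=\eta s^{H-2}\le\eta s$. The update of $\theta$ is $s$ times the update of $\theta/s$, with $h(s^HS,T)$ in place of $\eta\xi$. Taylor expansion gives $|\Delta\varphi|+|\Delta s|/s\le Ch|\xi|$ and, for each fixed real $l$,
\begin{equation}\label{cone}
\E_t\Delta\varphi\le-ch\varphi+Chs,\qquad\E_t\Delta s^l=l\,hs^l\big(Hf(\theta/s)+O(s)\big).
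\end{equation}
Taking $l=2-H$ shows that the stage lasts $O(1/(\eta\alpha^{H-2}))$ steps in expectation. Taking $l=\frac12$ and $l=1$ gives $\E\sum hs^l\le Cs_0^l$ for these two values.

Put $\omega=\sqrt{\varphi+s}$. Concavity of the square root and \eqref{cone} give $\E_t\Delta\omega\le-ch\omega+Ch\sqrt s$. Hence
\begin{equation}\label{sums}
\E\sum h\omega\le C\big(\sqrt{\varphi_{\rm in}}+\sqrt{s_0}\big),\qquad\E\sum h^2\le C\eta .
\end{equation}
By \eqref{cone}, $\varphi-Cs$ is a supermartingale for a suitable $C$. Its martingale part has total variance $O(\eta)$. So $\varphi\le\varphi_{\rm in}+2Cs_0+o(1)<\varphi_1$ throughout, with probability $1-o(1)$. The stage then ends with $s_0\le s\le2s_0$.

It remains to follow $\nu$. At $x=(v,1,\dots,1,u)$, the field $\nabla f$ acts to first order by $\dot{\hat p}_i=\sigma\hat q_i$, $\dot{\hat q}_i=\sigma\hat p_i$ and $\dot y=0$. By Lemma~\ref{normal} this means $\dot\nu=-\sigma P\nu$, where $P$ is the orthogonal projection onto the coordinates of $\nu$ other than $y$. Since every update preserves $\{\nu=0\}$, we get, with a constant $\kappa_0>0$,
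\begin{equation}\label{nu}
\E_t\Delta\nu=-\kappa_0hP\nu+O(h\omega\rho),\qquad|\Delta\nu|\le Ch|\xi|\rho .
\end{equation}
Therefore $\E_t\Delta\rho^2\le Ch\omega\rho^2$, and $\rho_t^2\exp(-C\sum_{l<t}h_l\omega_l)$ is a supermartingale. By the maximal inequality and \eqref{sums}, $\sup\rho/\alpha$ is bounded in probability. In the cone $\sigma_1(\R)\ge cf\ge cs^H$, so \eqref{sigma2} gives $\sigma_2(\R)\le C\rho^H$.

\emph{Stage 3: reaching the saddle.} First let the law be aligned. Consider the compact set of thin networks with $s_0/2\le s\le3s_0$ and $\varphi\le3\varphi_1$. After a rotation, these have $a_1,b_1,k_i>0$, and they satisfy $L<L(0)$. Along the gradient flow of $L$ from such a point, $\R$ is bounded and stays away from zero, and the differences $n_{i+1}-n_i$ are constant. So the flow is bounded, and it converges by (F2). With $k=\prod k_i>0$, it satisfies
\[
\frac{d}{dt}\begin{pmatrix}a_j\\ b_j\end{pmatrix}=\begin{pmatrix}-k^2|b|^2\lambda_j&k\gamma_j\\ k\gamma_j&-k^2a^\top\Sigma a\end{pmatrix}\begin{pmatrix}a_j\\ b_j\end{pmatrix},
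\]
and any unpaired coordinates decay to zero. In particular $a_1$ and $b_1$ stay positive.

Suppose that $(a_j,b_j)\ne0$ in the limit for some $j>1$. The limiting matrix for $j$ is then singular, so $k^2|b|^2a^\top\Sigma a=\gamma_j^2/\lambda_j<\gamma_1^2/\lambda_1$. The limiting matrix for the first coordinate therefore has negative determinant. It has a positive eigenvalue with a positive eigenvector, and the component of $(a_1,b_1)$ along this vector grows exponentially. This contradicts boundedness. Hence $\R\to\R_*$.

On thin networks with bounded differences and $r$ near $r_*$, the function $\tilde\ell(r)-\tilde\ell(r_*)$ decays at a uniform exponential rate. By compactness the convergence above is uniform. By continuous dependence it persists, from the same compact set, for nearly aligned laws. Choose $U_0$ greater than the maximum of $U$ on that set.

Stage 2 ends within $O(\alpha)$ of this set, with high probability. By (F3), after a further $O(1/\eta)$ steps the iterates lie in $\mathcal T_{\eps'}\cap\{U\le U_0\}$ with high probability. During these steps $\R$ stays away from zero and $|\Delta\nu|\le C\eta|\xi|\rho$. So $\rho$ grows by a factor that is bounded in probability, and \eqref{sigma2} completes the proof. \qed

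\paragraph{Proof of Theorem~\ref{escape}:}
Now $u$ and $v$ are the first basis vectors. Let $\Gamma'\ne0$ be $\Gamma$ with its $(1,1)$ entry set to zero. For the residual network \eqref{resid}, put $f_2(y)=\langle\Gamma',y_H\cdots y_1\rangle$. We also regard $f_2$ as a function of $\nu$, and identify $y$ with $(I-P)\nu$. Let $\Omega$ be the set of $y$ from which the flow $\dot y=\nabla f_2$ reaches $\{f_2>0\}$. The proof of Lemma~\ref{origin}(a) shows that $\Omega$ has full measure. In this proof constants may depend on $\bar\theta$.

\emph{Step 1: the residual network has a generic limit.} Write the flow of $\nabla f$ in normal form, with time rescaled by $|\theta|^{H-2}$. Use the variables $e=1/|x|$, $\hat x=x/|x|$ and $\nu$. Homogeneity and the invariance of $\{\nu=0\}$ give
\[
\dot e=-g(\hat x,e\nu)\,e,\qquad\dot{\hat x}=A(\hat x,e\nu),\qquad\dot\nu=B(\hat x,e\nu)\,\nu ,
\]
with smooth $g,A,B$. This system is smooth across $e=0$. Let $\hat x^*$ be a point of $\mathcal S$ in normal form. Then $g(\hat x^*,0)>0$, the point $\hat x^*$ is a nondegenerate sink of $A(\cdot,0)$, and $B(\hat x^*,0)=-\kappa_0P$. So the manifold of zeros $\{e=0,\ \hat x=\hat x^*,\ P\nu=0\}$ satisfies (F1).

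If the direction of a trajectory converges to $\mathcal S$, it does so exponentially fast in this time. Then $B+\kappa_0P$ is integrable along the trajectory. Hence $\nu$ converges to some $y_\infty$ with $Py_\infty=0$. The limit map is a retraction near the manifold and is invariant under the flow, so it is a submersion on the whole basin. Preimages of null sets under a submersion are null. By Lemma~\ref{origin}(b), for almost every $\bar\theta$ the limit $y_\infty$ exists and lies in $\Omega$. Fix such a $\bar\theta$.

\emph{Step 2: the iterates carry this limit to the saddle.} We claim that in Lemma~\ref{arrival} we may also require $|\nu(\theta_{t_1})/\alpha-y_\infty|\le\eps_1$, for any fixed $\eps_1>0$. Put $Y=|\nu/\alpha-y_\infty|^2$. By running Stage 1 longer, we make $Y$ and $\varphi_{\rm in}$ as small as we wish at its end. From then on, also stop if $Y\ge1$.

Since $Py_\infty=0$, equation \eqref{nu} gives $\E_t\Delta Y\le Ch\omega$. By \eqref{sums}, the expected increase of $Y$ in Stage 2 is at most $C(\sqrt{\varphi_{\rm in}}+\sqrt{s_0})$.

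For an aligned law, $\nabla L$ is tangent to the rays through $\mathcal S$. The first bound in \eqref{cone} therefore improves to
\[
\E_t\Delta\varphi\le-ch\varphi+Chs^H\varphi+Ch^2\le Ch^2.
\]
So $\E\varphi\le\varphi_{\rm in}+C\eta$ at the end of Stage 2.

Stage 3 then follows the segment of the ray that leads to the saddle. On this segment, the first-order action of $-\nabla L$ on $\nu$ is that of $\nabla f$ multiplied by $1-\lambda_1\R_{11}/\gamma_1\ge0$. Thus $\E_t\Delta Y\le C\eta(d+\eta)$, where $d$ is the distance to the segment. By (F3), $d$ is uniformly small with high probability when $\varphi_{\rm in}$ and $\eta$ are small. The claim follows by choosing, in order, $s_0$, the duration of Stage 3, the duration of Stage 1, and finally $\alpha$ and $\eta$.

\emph{Step 3: the dynamics at the saddle.} From now on, rotate after each step so that $\Phi(\theta_t)$ is in normal form, and let $z=\nu\circ\Phi$. In $\mathcal T_\eps$ we have $z=\nu+O(\eps\rho)$. Since thin networks are invariant and $Dz\,\nabla\tilde L=0$,
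\[
\E_t\Delta z=-\eta\,Dz\,\nabla E+O(\eta^2\rho),\qquad|\Delta z|\le C\eta|\xi|\rho .
\]
The function $E$ vanishes to order $H$ on thin networks. We compute its leading term at a thin point of $\M$, where $a$ and $b$ are multiples of $e_1$. In the Cauchy--Binet expansion of \eqref{rem}, a minor is $O(\rho^2)$ unless it uses both the first row and the first column. The remaining minors are, to first order, the entries of $a_1y_1$, $k_iy_i$ and $b_1y_H$. So the leading term of $\R-\pi(r)$ is $y_H\cdots y_1$. Since $G(\R_*)=-\Gamma'$, the leading term of $E$ is $-f_2(y)$.

At such a point the $y$-directions are tangent to $\M$, and $Dz$ is the identity on them. Hence, in the tube,
\begin{equation}\label{slow}
E=-f_2(z)+O(\eps|z|^H),\qquad\E_t\Delta z=\eta\nabla f_2(z)+O\big(\eta\eps|z|^{H-1}+\eta^2|z|\big).
\end{equation}

Write $\vartheta=\eta/\alpha^{H-2}$, which is small. By \eqref{slow}, $z/\alpha$ is an Euler scheme for $\nabla f_2$ with step $\eta\alpha^{H-2}$. Over a bounded time interval, its accumulated drift error is $O(\eps+\vartheta)$ and its martingale part has variance $O(\vartheta)$. It starts within $O(\eps_1+\eps)$ of $y_\infty\in\Omega$. Apply Gronwall's inequality and Lemma~\ref{confine}, with $\eps$ and $\eps_1$ small. With probability $1-o(1)$, after $O(1/(\eta\alpha^{H-2}))$ steps we have
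\[
|z|\ge c\alpha,\qquad Q:=f_2(z)/|z|^H\ge2j .
\]
Here $j>0$ depends only on $y_\infty$. A polynomial has finitely many critical values on the unit sphere, so we may choose $j$ such that $[j,2j]$ contains none of those of $f_2$. We take $\eps$ small in terms of $j$.

\emph{Step 4: escape.} Let $\tau$ be the number of further steps until $Q<j$, or $|z|^{H-2}<\eta/\eps$, or the tube is left, or $\rho>\eps'$. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,j]$ and to $0$ on $[2j,\infty)$. Let $\nabla_{\!S}$ denote the spherical gradient. Before $\tau$, equation \eqref{slow} gives
\begin{align*}
\E_t\Delta|z|^{2-H}&=-(H-2)\,\eta\,\big(HQ+O(\eps)\big)\le-c\eta,\\
\E_t\Delta\chi(Q)&\le\chi'(Q)\,\eta|z|^{H-2}\big(|\nabla_{\!S}f_2(z/|z|)|^2-C\eps\big)+C\eta^2\le C\eta^2 .
\end{align*}
The first inequality gives $\E\tau\le C/(\eta\alpha^{H-2})\le C\eta^{-2}$. By the maximal inequality, it also bounds the probability of the second exit by $C\vartheta/\eps$. The second inequality bounds the probability of the first exit by $C\eta^2\E\tau\le C\vartheta$. The third exit has probability $o(1)$, by Lemma~\ref{confine} and the bound on $\E\tau$.

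So, with probability tending to one as $\alpha,\vartheta\to0$, the process stops in the tube with $\rho>\eps'$ and $Q\ge j$. At that time $|E|\ge c(\eps')^H$, by \eqref{slow}. By \eqref{rem}, some $2\times2$ minor of $\R$ is then bounded away from zero. Since $\R$ is bounded, $\sigma_2(\R)\ge c_{\bar\theta}$. The choices of $j,\eps,\eps'$ did not depend on $\delta$. Markov's inequality for $\tau$ gives the time bound. \qed

\paragraph{Proof of Lemma~\ref{gd}:}
Let $D_i=W_{i+1}^\top W_{i+1}-W_iW_i^\top$. Initially $D_i\succeq2c_0\alpha^2I$ for some $c_0>0$. We show by induction that the loss does not increase and that each $D_i$ stays within $c_0\alpha^2$ of its initial value.

Under these hypotheses $\R$ and the $D_i$ are bounded, and the $|W_i|^2$ agree up to $O(1)$. Repeated substitution gives $\R\R^\top=(W_HW_H^\top)^H+O(1+|\theta|^{2H-2})$, so $|\theta|\le C$. For small $\eta$, the next step therefore lowers $L$ by at least $\frac\eta2|\nabla L|^2$. It changes $D_i$ by exactly $\eta^2(g_{i+1}^\top g_{i+1}-g_ig_i^\top)$, where $g_i=\nabla_{W_i}L$. The total change is at most $2\eta(L(\theta_0)-\min L)\le c_0\alpha^2$, which closes the induction.

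It follows that $W_2,\dots,W_H$ have least singular value at least $\sqrt{c_0}\,\alpha$. Hence
\[
|\nabla_{W_1}L|^2\ge c\alpha^{2H-2}|\nabla\ell(\R)|^2\ge c\alpha^{2H-2}(L-\min L),
\]
and the descent inequality gives the rate. \qed

\end{document}
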